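# A Short Convergence Proof for Q-Learning with Skew-Symmetric Bilinear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Skew-Symmetric Bilinear (SSB) utilities describe preferences over policies that need not be transitive. Gilbert *et al.* [2016] introduced SSB Q-learning and showed that its loss vanishes almost surely, by means of differential inclusions and two-timescale stochastic approximation. We prove the same theorem directly in discrete time, using only the Bolzano–Weierstrass theorem and the convergence of square-integrable martingales. The central step is a short proof that fictitious play [Brown, 1951] converges: at a limit point of largest loss, skew-symmetry forces that loss to be zero. We also derive the guarantee for the frequencies that include exploration, and show that it must be read as convergence to a set.

## 1 INTRODUCTION

An agent acting in a Markov Decision Process (MDP) is usually asked to maximize an expected reward. SSB utility theory [Fishburn, 1984] instead compares outcome distributions two at a time, which makes room for cyclic preferences. An optimal policy is then an equilibrium strategy of a symmetric zero-sum game. *SSB Q-learning* [Gilbert *et al.*, 2016] solves this game without a model. It runs fictitious play [Brown, 1951] on the outcome frequencies and learns best responses by Q-learning [Watkins and Dayan, 1992]. The main theorem about this algorithm (Theorem 2 there and here) says that the value of a best response against these frequencies tends to zero almost surely.

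That theorem rests on the convergence of fictitious play, for which there are two established routes. Robinson [1951] argued by induction on submatrices. The other route shows that the loss decays along a continuous-time dynamic [Hofbauer, 1995, Harris, 1998], and returns to discrete time through the theory of perturbed differential inclusions [Benaïm *et al.*, 2005]. Inexact best responses were allowed by van der Genugten [2000]. Leslie and Collins [2006] treated inexact, noisy and learned responses by the continuous-time route, which is also followed in recent work on variational inequalities [Hough, 2026, Harks, 2026]. Gilbert *et al.* take this route too, and add the two-timescale theory of Borkar [1997] for the Q-values.

We give a proof that needs neither route. It keeps the division made by Leslie and Collins and by Gilbert *et al.*: the learned responses become nearly best, and nearly best responses suffice. Both claims are then proved by looking at the last fraction $h$ of the history. For fictitious play, this gives a single inequality between limit points. For Q-learning, it shows that each Q-value is essentially an average of recent targets, all close to the current one. No differential equation, envelope theorem, minimax theorem or earlier convergence result for either algorithm is used.

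Several ingredients are borrowed. Using the loss as a potential, with a cancellation due to skew-symmetry, comes from the continuous-time proofs. Examining extreme limit points and absorbing noise into the tail of a series are standard devices in stochastic approximation. The step for which we know no earlier source is the proof of Theorem 1.

Section 2 sets up the model. Section 3 states the algorithm and contains the whole proof. Section 4 discusses what the results do and do not imply.

## 2 EPISODIC MDPS WITH SSB UTILITIES

An MDP has a finite state set $\mathcal S$, final states $\mathcal F\subset\mathcal S$, finite action sets, transition probabilities $\mathcal P(s'|s,a)$ and an initial state $s_0\notin\mathcal F$. Whatever the actions, an *episode* started in $s_0$ ends in $\mathcal F$ within $T_{max}$ steps. Unreachable states play no role and are discarded.

Call $s'$ a *successor* of a nonfinal state $s$ if $\mathcal P(s'|s,a)>0$ for some $a$. A cycle of successors would allow arbitrarily long episodes. Hence no state occurs twice in an episode, and we may argue by backward induction from $\mathcal F$.

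A policy $\pi$, possibly randomized, mixed or history-dependent, induces a distribution $\mathbf p^\pi$ on $\mathcal F$. The set $K$ of these distributions is compact and convex, being the convex hull of those of the finitely many deterministic policies.

### 2.1 COMPARING POLICIES

An SSB utility is a function $\varphi:\mathcal F^2\to\mathbb R$ with $\varphi(f,f')=-\varphi(f',f)$, extended bilinearly to distributions. In particular $\varphi(\mathbf p,\mathbf p)=0$. Put $\varphi_{\max}=\max_{f,f'}\varphi(f,f')$. The *loss* of a distribution $\mathbf p$ on $\mathcal F$ is

$$L(\mathbf p)=\max_{\mathbf q\in K}\varphi(\mathbf q,\mathbf p).$$

The function $L$ is convex, and it is nonnegative on $K$. A policy $\pi$ is *$\delta$-optimal* if $L(\mathbf p^\pi)\le\delta$. The optimal distributions form the set $K^*=\{\mathbf p\in K:L(\mathbf p)=0\}$.

**Example 1.** *Let three actions lead surely from $s_0$ to the final states rock, paper and scissors, with $\varphi(f,f')=1$ when $f$ beats $f'$. Each deterministic policy has loss $1$, and $K^*$ contains only the uniform distribution.*

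### 2.2 BEST RESPONSES

The optimal values against a fixed distribution $\mathbf p$ are defined by $V^{\mathbf p}(f)=\varphi(f,\mathbf p)$ for $f\in\mathcal F$ and, at other states, by

$$Q^{\mathbf p}(s,a)=\sum_{s'}\mathcal P(s'|s,a)V^{\mathbf p}(s'),\qquad V^{\mathbf p}(s)=\max_aQ^{\mathbf p}(s,a).$$

For every policy $\pi$, summing over the steps of an episode gives

$$L(\mathbf p)-\varphi(\mathbf p^\pi,\mathbf p)=\mathbb E^\pi\sum_t\big(V^{\mathbf p}(s_t)-Q^{\mathbf p}(s_t,a_t)\big).\tag{1}$$

Indeed, the right side telescopes to $V^{\mathbf p}(s_0)-\varphi(\mathbf p^\pi,\mathbf p)$. It is nonnegative, and it vanishes when $\pi$ maximizes $Q^{\mathbf p}$, so $V^{\mathbf p}(s_0)=L(\mathbf p)$.

We use the $\ell_1$ norm throughout. As functions of $\mathbf p$, the quantities $\varphi(\mathbf q,\mathbf p)$, $L(\mathbf p)$, $V^{\mathbf p}(s)$ and $Q^{\mathbf p}(s,a)$ are $\varphi_{\max}$-Lipschitz and at most $\varphi_{\max}$ in absolute value, because averages and maxima preserve both properties.

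## 3 PROVING CONVERGENCE

### 3.1 LEARNING SETTING

Algorithm 1 is the algorithm of Gilbert *et al.* [2016], written episode by episode. The vector $\mathbf 1_f$ is the point mass at $f$.

> **Algorithm 1: SSB Q-learning**
>
> **Data:** exploration rate $\epsilon\in(0,1)$, any table $Q$, any distribution $\mathbf p$, counter $g=0$.
>
> For each episode $k=0,1,\dots$:
>
> 1. Independently of the past, make the episode *exploratory* with probability $\epsilon$, and *greedy* otherwise.
> 2. In an exploratory episode, follow the uniformly random policy $\pi_U$. In a greedy episode, play at each state $s$ a maximizer of $Q(s,\cdot)$.
> 3. After each transition $(s,a,s')$, with learning rate $\alpha>0$, set $Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha V(s')$. Here $V(s')=\varphi(s',\mathbf p)$ if $s'\in\mathcal F$, and $V(s')=\max_bQ(s',b)$ otherwise.
> 4. If the episode was greedy and ended in $f$, set $\mathbf p\leftarrow\mathbf p+(\mathbf 1_f-\mathbf p)/(g+1)$ and then $g\leftarrow g+1$.

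Tie-breaking and learning rates may depend on the past in any way. Each rate is chosen before the corresponding next state is drawn.

Write $Q_k,V_k,\mathbf p_k,g_k$ for the values at the start of episode $k$. Once $g_k\ge1$, the vector $\mathbf p_k$ is the empirical distribution of the $g_k$ greedy outcomes so far. Since no state is revisited, every value read during episode $k$ is an entry of $Q_k$ or $V_k$.

Conditions (7) of Gilbert *et al.* ask that the rates $\alpha$ of each pair, and $\beta=1/(g+1)$, have divergent sums and summable squares, and that $\beta/\alpha\to0$. Let $\alpha_k(s,a)$ be the rate applied to $(s,a)$ in episode $k$, or $0$ if the pair is not played. As $\beta\ge1/(k+1)$ in episode $k$, these conditions imply that, almost surely, for every pair,

$$\sum_k\alpha_k(s,a)^2<\infty,\qquad k\,\alpha_k(s,a)\to\infty\ \text{ along the episodes that play }(s,a).\tag{2}$$

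We assume only (2).

Two standard facts will be used. First, if $\mathbf x_n$ is the average of the first $n$ terms of a sequence of distributions, then

$$\|\mathbf x_n-\mathbf x_j\|\le2(1-j/n)\qquad(1\le j\le n),\tag{3}$$

because $\mathbf x_n$ is a mixture giving weight $j/n$ to $\mathbf x_j$. The second is martingale convergence [Williams, 1991, Chapter 12].

**Fact 1.** *Let $(\mathcal H_n)$ be a filtration. Let $D_n$ be $\mathcal H_{n+1}$-measurable, with $\mathbb E[D_n|\mathcal H_n]=0$ and $|D_n|\le c_n$ for a finite $\mathcal H_n$-measurable $c_n$.*

*(a) If $\sum c_n^2<\infty$ almost surely, then $\sum D_n$ converges almost surely.*

*(b) If the $c_n$ equal a fixed constant, then $\frac1n\sum_{j<n}D_j\to0$ almost surely (the strong law).*

For (a), stopping just before $\sum c_n^2$ exceeds a given integer yields a martingale bounded in $L^2$. Part (b) follows from (a), applied to $D_n/(n+1)$, and Kronecker's lemma.

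### 3.2 FICTITIOUS PLAY

This subsection is deterministic. An example shows why it helps to look at many steps at once.

**Example 2** (continued)**.** *Let $\mathbf x_n$ be the average of $\mathbf q_0,\dots,\mathbf q_{n-1}$, and let each $\mathbf q_n$ be a best response to $\mathbf x_n$. Bilinearity gives $(n+1)L(\mathbf x_{n+1})\le nL(\mathbf x_n)+\varphi(\mathbf q_{n+1},\mathbf q_n)$. The last term would be small if consecutive responses were close, but it equals $1$ whenever play moves from rock to paper.*

The proof below uses the same inequality with the two responses replaced by averages of recent responses. Compactness makes these averages close.

**Theorem 1.** *Let $\mathbf q_0,\mathbf q_1,\ldots\in K$ and $\mathbf x_n=\frac1n\sum_{j<n}\mathbf q_j$. If $d_n=L(\mathbf x_n)-\varphi(\mathbf q_n,\mathbf x_n)$ tends to $0$, then so does $L(\mathbf x_n)$.*

*Proof.* Let $\ell=\limsup L(\mathbf x_n)$. Since $L\ge0$ on $K$, it suffices to show $\ell\le0$. Fix a subsequence along which $\mathbf x_n\to\mathbf x$ with $L(\mathbf x)=\ell$.

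Let $h\in(0,1)$ and $m=\lceil(1-h)n\rceil$. Split the average into its old and recent parts:

$$\mathbf x_n=\frac mn\,\mathbf x_m+\frac{n-m}{n}\cdot\frac{\mathbf q_m+\dots+\mathbf q_{n-1}}{n-m}.$$

Along a further subsequence, $\mathbf x_m$ and the recent average converge to points $\mathbf u_h$ and $\mathbf v_h$ of $K$. Then

$$\mathbf x=(1-h)\mathbf u_h+h\mathbf v_h,\qquad L(\mathbf u_h)\le\ell,\tag{4}$$

where the inequality holds by the definition of $\ell$.

For $m\le j<n$, (3) gives $\|\mathbf x_n-\mathbf x_j\|\le2h$, so $\varphi(\mathbf q_j,\mathbf x_n)\ge L(\mathbf x_n)-d_j-4\varphi_{\max}h$. Averaging over $j$ and passing to the limit,

$$\varphi(\mathbf v_h,\mathbf x)\ge\ell-4\varphi_{\max}h.$$

Now choose a sequence $h\to0$ along which $\mathbf v_h$ converges to some $\mathbf v\in K$. Then $\varphi(\mathbf v,\mathbf x)\ge\ell$, and (4) gives, for each $h$,

$$\ell\le\varphi(\mathbf v,\mathbf x)=(1-h)\varphi(\mathbf v,\mathbf u_h)+h\varphi(\mathbf v,\mathbf v_h)\le(1-h)\ell+h\varphi(\mathbf v,\mathbf v_h).$$

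Hence $\ell\le\varphi(\mathbf v,\mathbf v_h)$, and the right side tends to $\varphi(\mathbf v,\mathbf v)=0$. □

### 3.3 TRACKING THE Q-VALUES

Over the last fraction $h$ of the episodes, $\mathbf p_k$ moves by $O(h)$, while the learning rates add up to a diverging amount. The table therefore keeps up with its target.

**Lemma 1.** *Under (2), almost surely, $Q_k(s,a)-Q^{\mathbf p_k}(s,a)\to0$ for every pair $(s,a)$.*

*Proof.* We use backward induction on $s$. Fix $(s,a)$. We may assume that $V_k(s')-V^{\mathbf p_k}(s')\to0$ almost surely for every successor $s'$ of $s$. Indeed, this difference is zero if $s'$ is final, and otherwise we take maxima in the induction hypothesis. Write $\alpha_k=\alpha_k(s,a)$ and

$$y_k=Q^{\mathbf p_k}(s,a),\qquad \bar y_k=\sum_{s'}\mathcal P(s'|s,a)V_k(s'),$$

so that $\bar y_k-y_k\to0$.

*Removing the noise.* If episode $k$ plays $(s,a)$ and moves to $s'$, let $\xi_k=V_k(s')-\bar y_k$. Otherwise let $\xi_k=0$. In both cases,

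$$Q_{k+1}(s,a)=(1-\alpha_k)Q_k(s,a)+\alpha_k(\bar y_k+\xi_k).$$

Let $\mathcal H_k$ be the history just before that transition, or at the end of episode $k$ if the pair is not played. Given $\mathcal H_k$, the term $\alpha_k\xi_k$ has mean zero and absolute value at most $2\alpha_k\max_{s'}|V_k(s')|$, where $s'$ ranges over the successors of $s$. By the induction hypothesis, this maximum is almost surely bounded in $k$. So (2) and Fact 1(a) show that the tails $\rho_k=\sum_{j\ge k}\alpha_j\xi_j$ exist and tend to $0$. The sequence $z_k=Q_k(s,a)+\rho_k$ satisfies

$$z_{k+1}=(1-\alpha_k)z_k+\alpha_k(y_k+e_k),\qquad e_k=\bar y_k-y_k+\rho_k\to0.\tag{5}$$

Eventually $\alpha_k\le1$, so (5) is a convex combination and $(z_k)$ is bounded.

*Forgetting the past.* Let $h\in(0,1)$ and $m=\lceil(1-h)k\rceil$. For large $k$, iterating (5) expresses $z_k$ as a convex combination of $z_m$ and the numbers $y_j+e_j$ with $m\le j<k$. The weight of $z_m$ is at most $\exp(-\sum_{j=m}^{k-1}\alpha_j)$.

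The events "episode $j$ is exploratory and plays $(s,a)$" are independent, with a common probability $\mu>0$. By the strong law, at least $(\mu h-o(1))k$ of the episodes $m,\dots,k-1$ play $(s,a)$. By (2), for any constant $B$, all their rates exceed $B/k$ once $k$ is large. Thus $\sum_{j=m}^{k-1}\alpha_j\to\infty$, and the weight of $z_m$ tends to $0$.

The strong law also gives $g_k/k\to1-\epsilon$. By (3), for $m\le j<k$,

$$|y_j-y_k|\le\varphi_{\max}\|\mathbf p_j-\mathbf p_k\|\le2\varphi_{\max}(1-g_m/g_k)\to2\varphi_{\max}h.$$

Therefore $\limsup|z_k-y_k|\le2\varphi_{\max}h$. Since $h$ is arbitrary and $\rho_k\to0$, we get $Q_k(s,a)-y_k\to0$. □

### 3.4 CONVERGENCE UNDER EXPLORATION

The main theorem follows by applying Theorem 1 to the greedy episodes.

**Theorem 2.** *Run Algorithm 1 with rates satisfying (2). Almost surely, $L(\mathbf p_k)\to0$ and every limit point of $(\mathbf p_k)$ belongs to $K^*$.*

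*Proof.* Let $\delta_k=\max_{s,a}|Q_k(s,a)-Q^{\mathbf p_k}(s,a)|$, which tends to $0$ by Lemma 1. An action $a$ that maximizes $Q_k(s,\cdot)$ satisfies $V^{\mathbf p_k}(s)-Q^{\mathbf p_k}(s,a)\le2\delta_k$.

Let $k_0<k_1<\cdots$ be the greedy episodes. Let $\mathbf q_n\in K$ be the conditional distribution of the final state of episode $k_n$, given the history at its start. By (1),

$$0\le L(\mathbf p_{k_n})-\varphi(\mathbf q_n,\mathbf p_{k_n})\le2T_{max}\,\delta_{k_n}\to0.\tag{6}$$

The vector $\mathbf p_{k_n}$ is the average of $n$ point masses whose successive conditional means are $\mathbf q_0,\dots,\mathbf q_{n-1}$. With $\mathbf x_n=\frac1n\sum_{j<n}\mathbf q_j$, Fact 1(b) gives $\mathbf p_{k_n}-\mathbf x_n\to0$ almost surely. By (6) and the Lipschitz bounds, the hypothesis of Theorem 1 holds almost surely, so $L(\mathbf x_n)\to0$.

Finally, $\mathbf p_k=\mathbf p_{k_n}$ for $n=g_k$, so $\mathbf p_k-\mathbf x_{g_k}\to0$. Both claims follow, because $L$ is Lipschitz and the $\mathbf x_n$ lie in the closed set $K$. □

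As $\mathbf p$ changes only between episodes, the conclusion is the same when time is counted in steps.

It remains to count the exploratory outcomes. Let $\mathbf p_k^{real}$ be the empirical distribution of the final states of all of the first $k$ episodes.

**Theorem 3.** *Under (2), the distance from $\mathbf p_k^{real}$ to the set*

$$K_\epsilon=(1-\epsilon)K^*+\epsilon\,\mathbf p^{\pi_U}$$

*tends to $0$ almost surely. Each point of $K_\epsilon$ is the final state distribution of an $\epsilon\varphi_{\max}$-optimal policy. If $K^*$ is a single point, $\mathbf p_k^{real}$ converges almost surely.*

*Proof.* The strong law gives $\mathbf p_k^{real}=(1-\epsilon)\mathbf p_k+\epsilon\,\mathbf p^{\pi_U}+o(1)$, so the first and last claims follow from Theorem 2. By convexity, $K_\epsilon\subset K$, and $L\le\epsilon L(\mathbf p^{\pi_U})\le\epsilon\varphi_{\max}$ on $K_\epsilon$. □

Any prescribed accuracy is thus reached by taking $\epsilon$ small enough.

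## 4 SCOPE OF THE RESULTS

**Exact responses.** Suppose that an oracle supplies a best response in every episode. The left difference in (6) is then zero, and the rest of the proof of Theorem 2 is unchanged. This recovers Theorem 1 of Gilbert *et al.* [2016].

**Matrix games.** Given a matrix $A$, use von Neumann's symmetrization: let $K$ consist of all distributions on row–column pairs, and put $\varphi((i,j),(i',j'))=A_{ij'}-A_{i'j}$. Then $L(\mathbf p)$ is the duality gap of the two marginals of $\mathbf p$. So Theorem 1 also proves Robinson's theorem that simultaneous fictitious play converges in zero-sum games.

**Convergence to a point.** Theorem 3 of Gilbert *et al.* is worded as convergence of $\mathbf p_k^{real}$ to one distribution, and its proof takes the existence of a limit for granted. Our Theorem 3 gives their conclusion whenever the limit exists. In general it need not exist. Moon [2026] shows this for classical fictitious play, beginning with a game of zero payoffs. A similar example works here, for every exploration rate and every tie-breaking rule.

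**Example 3.** *Let actions $a_1,a_2$ lead surely from $s_0$ to $f_1,f_2$. Take $\varphi=0$ and initial Q-values $1$. Put $w_k=(k+1)^{-2/3}$ and $W_k=\sum_{j<k}w_j$. In episode $k$, give $a_i$ the rate $1-e^{-c_iw_k}$, where $(c_1,c_2)$ is either $(4/\epsilon,1)$ or $(1,4/\epsilon)$. Any schedule of these two settings meets Conditions (7) of Gilbert et al. Playing $a_i$ multiplies its Q-value by $e^{-c_iw_k}$.*

*Suppose that the first setting is kept from some time on. Each episode is an exploratory play of $a_1$ with probability $\epsilon/2$. Hence, using Fact 1(a), almost surely*

$$-\log Q_k(s_0,a_1)\ge2W_k-O(1),\qquad-\log Q_k(s_0,a_2)\le W_k+O(1).$$

*So $a_2$ is eventually the only greedy action, and $\mathbf p_k^{real}(f_1)\to\epsilon/2$. Under the second setting the limit is $1-\epsilon/2$.*

*Now alternate the settings over deterministic blocks. Make block $r$ so long that, with probability at least $1-2^{-r}$, it ends with $\mathbf p_k^{real}(f_1)$ within $1/r$ of the corresponding limit. By the Borel–Cantelli lemma, both $\epsilon/2$ and $1-\epsilon/2$ are almost surely limit points.*

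## 5 CONCLUSION

The convergence of SSB Q-learning follows from two observations about a final window of the history. The Q-values forget what precedes the window, and the average response within it is nearly a best response at its end. At a limit point of largest loss, the identity $\varphi(\mathbf v,\mathbf v)=0$ then completes the proof.

Like the original proof, ours gives no rate. Even for exact fictitious play, no single polynomial rate holds across all games [Abernethy *et al.*, 2026]. Bounds that depend on the MDP would be a natural next step.
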